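# SUBTOURNAMENT COUNTS DO NOT DETERMINE THE MINIMUM ABSTRACTION SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing a bucket count for a poker solver would be easier if it could be read off statistics of how hands compare. In one-card poker with a tournament as showdown relation, the fewest buckets that preserve the equilibrium value is called the *width*. Anonymous (2027) found that the score sequence does not determine it and left open whether counts of small induced subtournaments do. We show that even subtournaments covering almost the whole deck do not. Our results concern the caller's exact width in the forced-check, raise-free game. For infinitely many $n$, two relations on $n$ cards contain every tournament on at most $n-O(n/\log n)$ cards equally often, yet one needs a single bucket and the other at least $n/2-O(n/\log n)$. For every $n=2^h+5$ with $h\ge4$, two explicit relations agree on all counts up to $n-4$ cards and have widths $(n-1)/2$ and $(n+1)/2$. Both constructions solve the betting game on a tournament of Stockmeyer. Its equilibrium equations contain an exponentially small term whose sign is invisible to every proper subset of that tournament.

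## 1 INTRODUCTION

An abstraction is chosen before the game is solved, so its size has to be justified by something cheaper than the solution. The showdown relation is a natural source of evidence. One can count how many hands each hand beats, how many triples are cyclic, or how often any larger pattern occurs.

Anonymous (2027) tested this approach in one-card poker, where the minimum number of buckets can be computed exactly. On five to seven cards, neither the score sequence nor the number of cyclic triples determines the width. The isomorphism class does. Appendix D of that paper leaves the ground between them open and names counts of small induced subtournaments as a candidate.

We ask how large the counted subtournaments must be. Throughout, the game is forced-check and raise-free, the caller is the restricted seat, and the value must be attained exactly. We make three contributions.

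- **Counts up to $n-4$ cards do not determine the width.** For each $n=2^h+5$ with $h\ge4$ we give two relations that agree on all these counts and differ in width by one (Theorem 4.3). The first pair has 21 cards, agrees up to 17, and has widths 10 and 11.
- **Counts up to $(1-o(1))n$ cards do not even approximate it.** For infinitely many $n$ they cannot tell width 1 from width at least $(1/2-o(1))n$ (Theorem 4.4). Since width lies between 1 and $n$, this ratio is within a factor $2+o(1)$ of the largest possible.
- **We solve the equilibrium equations on Stockmeyer's tournament.** They reduce to a recursion in two numbers, one of which carries the hidden sign (Lemma 4.2).

## 2 RELATED WORK

**Abstraction size.** Gilpin & Sandholm (2007) merge hands without loss, and Kroer & Sandholm (2014) bound the loss of a given merge. Krityakierne et al. (2024) compute equilibria of von Neumann poker on finite ordered decks. Width, its description by optimal strategies, and the question we answer come from Anonymous (2027). The counterexamples there are the only earlier ones for width that we know of.

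**Reconstruction.** Stockmeyer (1977; 1981) constructed non-isomorphic tournaments with the same proper subtournaments; see also Kocay (1985). Our block is his, and Lemma 4.1 is a form of his argument. For graphs, Nýdl (1992) showed that subgraphs on any fixed fraction less than one of the vertices can fail to determine the isomorphism class. These results do not separate widths, because non-isomorphic relations can have equal width. What we add is the analysis of the game on the block and the cards that turn its hidden sign into buckets.

**Large numbers from small coefficients.** Håstad (1994) and Alon & Vu (1997) showed that $k$ equations with coefficients in $\{0,\pm1\}$ can force numbers with $\Omega(k\log k)$ bits. Two recent preprints build binary systems with prescribed denominators or coordinates (arXiv:2612.28495; arXiv:2612.32774). Lemma 5.1 is an elementary statement of this kind, proved in the stable form we need.

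## 3 PRELIMINARIES

**The game.** Each player antes one unit and receives one of $n$ cards, uniformly and without replacement. Player 1 must check. Player 2 either checks, giving a showdown for one unit, or bets. Facing a bet, player 1 folds and loses one unit, or calls, giving a showdown for two. A tournament $T$ decides showdowns: $s_{cd}=1$ if $c$ beats $d$, $s_{cd}=-1$ if $d$ beats $c$, and $s_{cc}=0$.

Let $y_c$ be the probability of folding $c$ and $\beta_d$ the probability of betting $d$. Showdown payoffs sum to zero over all deals, so $n(n-1)$ times player 1's payoff is
$$U(y,\beta)=\sigma^\top\beta+y^\top K\beta,\qquad \sigma_d=\sum_c s_{cd}.$$
Here $K_{cd}$ is $-3$ if $c$ beats $d$, is $1$ if $d$ beats $c$, and is $0$ if $c=d$. Write $\beta(Z)=\sum_{d\in Z}\beta_d$, let $4\mu$ be the sum of all $\beta_d$, and let $\mathrm{out}(c)$ be the set of cards that $c$ beats. The derivatives of $U$ are
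$$R_c=(K\beta)_c=4\mu-\beta_c-4\beta(\mathrm{out}(c)),\qquad D_d=\sigma_d+(K^\top y)_d. \tag{1}$$
The strategies $y$ and $\beta$ are both optimal exactly when, for all cards,
$$R_c<0\Rightarrow y_c=0,\quad R_c>0\Rightarrow y_c=1,\quad D_d<0\Rightarrow\beta_d=1,\quad D_d>0\Rightarrow\beta_d=0. \tag{2}$$

**Definition 3.1 (Width).** The width $\mathrm w(T)$ is the least number of distinct coordinates of an optimal $y$.

This equals both the minimum bucket count and the minimum automaton size (Anonymous, 2027, Proposition A.5 and Corollary 4.3).

**Definition 3.2 (Equivalence).** Two tournaments are *$m$-equivalent* if every tournament on at most $m$ cards occurs equally often in both as an induced subtournament.

**The block.** Let $N=2^h$. The tournament $\mathcal A_h$ has cards $c\in\{\pm1\}^h$, with the convention $c_0=1$. If $j$ is the largest index at which $c$ and $d$ differ, then
$$s_{cd}=c_j\,c_{j-1}\,d_{j-1}.$$
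Terms with $j\ge2$ cancel in a row sum, so $\sum_d s_{cd}=c_1$. Call $c$ *strong* if $c_1=1$ and *weak* otherwise. Call it *marginal* if $c_1\ne c_2$. Its *twin* is obtained by negating $c_1$, and its *cell* consists of the four cards that share $c_3,\dots,c_h$. Twins compare identically with every card outside their cell.

Table 1: The entries $K_{cd}$ inside a cell, for strong $d$. Cards are named by their first two coordinates.

| | $d=++$ | $d=+-$ |
|---|---|---|
| $c=++$ | 0 | −3 |
| $c=-+$ (marginal) | 1 | 1 |
| $c=+-$ (marginal) | 1 | 0 |
| $c=--$ | −3 | 1 |

**Definition 3.3 (Extension).** Let $h\ge4$, and colour the block by $\chi(c)=c_h$ or by $\chi(c)=-c_h$. An *extension* adds a tournament of outside cards, each of one of four types. A *high* card beats the whole block and a *low* card loses to the whole block. A card of *type $+$* or *type $-$* beats exactly the block cards of that colour.

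An extension thus defines two tournaments, one per colouring. They have the same score sequence, since each colour has $N/4$ strong and $N/4$ weak cards.

**The block's matrix.** Let $M$ have entries $(K_{cd}+1)/2$ for marginal $c$ and strong $d$, with rows and columns indexed by coordinates $2,\dots,h$. Suppose $\beta$ vanishes on weak cards and $y$ vanishes on non-marginal block cards. Summing over the block only, put
$$B=\mathbf 1^\top\beta,\qquad b=\chi^\top\beta,\qquad Y=\mathbf 1^\top y,\qquad \bar b=\chi^\top y.$$
We use the following facts without further comment.

- The block contributes $2(M\beta)_c-B$ to $R_c$ if $c$ is marginal. It contributes $-3B$, $B$, or $-B\mp2b$ if $c$ is high, low, or of type $\pm$.
- The block contributes $2(M^\top y)_d-Y$ to $(K^\top y)_d$ if $d$ is strong, and $-Y\pm2\bar b$ if $d$ has type $\pm$.
- For a block card $c$ and a card $o$ of type $\pm$, we have $K_{co}=-1\pm2\chi(c)$ and $K_{oc}=-1\mp2\chi(c)$.

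## 4 MAIN RESULTS

The first lemma says that counting cannot see which colouring was chosen. The second says that the equilibrium equations can.

**Lemma 4.1 (The colouring is hidden).** *For any extension, there is a permutation of the sets not containing the whole block that carries each induced subtournament under one colouring to an isomorphic one under the other. In particular, the two tournaments are $(N-1)$-equivalent.*

*Proof.* See Appendix A. The bijection swaps the two halves of the block and recurses into a half with a missing card. □

**Lemma 4.2 (The block's response).** *For $h\ge4$, the matrix $M$ is invertible and $\|M^{-1}\|_2\le4$. Put $\phi=M^{-1}\mathbf 1$, $\psi=M^{-1}\chi$, $\bar\phi=M^{-\top}\mathbf 1$, and $\bar\psi=M^{-\top}\chi$. There are numbers $g$ and $t$ such that:*

*(a) We have*
$$\mathbf 1^\top\phi=\chi^\top\psi=\mathbf 1^\top\bar\phi=\chi^\top\bar\psi=g,\qquad \chi^\top\phi=\mathbf 1^\top\bar\psi=t,\qquad \mathbf 1^\top\psi=\chi^\top\bar\phi=-t.$$
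*Negating the colouring preserves $g$ and negates $t$.*

*(b) All entries of $\phi$, $\bar\phi$ and of the entrywise products $\chi\psi$, $\chi\bar\psi$ lie in $[0.46,0.66]$. Hence $0.23N\le g\le0.33N$.*

*(c) $g>4.5$, $|t|<10^{-3}$, and $2^{-2N}\le|t|\le2^{-N/2}$.*

*(d) Any two entries of $\bar\phi$ differ by at least $10|t|$.*

*Proof.* See Appendix A. Doubling the block squares $t$, up to a factor that depends on $g$. □

We write $T^+$ and $T^-$ for the two tournaments of an extension, according to the sign of $t$.

**Theorem 4.3 (Four cards short).** *For every $h\ge4$ there are $(n-4)$-equivalent tournaments on $n=2^h+5$ cards with*
$$\mathrm w(T^-)=\frac{n-1}2,\qquad \mathrm w(T^+)=\frac{n+1}2.$$
*In both, player 1's optimal strategy is unique.*

*Proof.* See Section 5 and Appendix A. One outside card folds with positive probability exactly when $t>0$. □

**Theorem 4.4 (One bucket against half the deck).** *For every sufficiently large $N=2^h$ there are $(N-1)$-equivalent tournaments on $n=N+O(N/\log N)$ cards, with the same score sequence, such that*
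$$\mathrm w(T^-)=1,\qquad \mathrm w(T^+)\ge N/2+1.$$

*Proof.* See Section 5 and Appendix A. Always calling is optimal when $t<0$. When $t>0$ it is not, and every optimal strategy folds the marginal cards with pairwise distinct probabilities. □

**Corollary 4.5.** *Fix $\alpha>0$. Suppose an upper bound on width depends only on $n$, the score sequence, and counts of subtournaments on at most $(1-\alpha)n$ cards. Then, for infinitely many $n$, it is at least $(1/2-o(1))n$ on a relation of width one.*

*Proof.* For large $N$ it takes the same value on the two tournaments of Theorem 4.4. □

**Tolerance.** These separations concern exact width. In Theorem 4.4, always calling loses at most $2^{-N/2}$ in $T^+$. We claim no separation at a fixed tolerance.

## 5 CONSTRUCTIONS

**Five outside cards.** For Theorem 4.3, add high cards $H_1,H_2$, a low card $e$, a card $x$ of type $+$, and a card $x'$ of type $-$. The card $H_1$ beats the other four, and $e$ beats $H_2,x,x'$. The remaining three form a cycle: $H_2$ beats $x$, which beats $x'$, which beats $H_2$.

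**Storing a threshold.** For Theorem 4.4, the outside cards must separate two numbers that differ by $2^{-\Theta(N)}$. The next lemma lets $o(N)$ cards store a threshold between them.

**Lemma 5.1 (Digits).** *Let $k\ge2$ be a power of two and $\theta\in[0,1)$ a multiple of $k^{-k}$. There is a system of $4k$ equations in $2k$ pairs of variables with these properties. Each equation prescribes an integer sum for a set of at most $k+1$ variables, and $2k$ of them say that the pairs sum to one. The system has a solution in $[0,1]^{4k}$ with first coordinate $\theta$. Any vector satisfying each equation to within $\delta$ is within $O(k^2\delta)$ of that solution in every coordinate.*

*Proof.* See Appendix A. □

Let $k$ be the least power of two with $k^k\ge2^{3N}$, so that $k=\Theta(N/\log N)$. Put
$$\ell=100k,\qquad P=2k+1,\qquad C=2\ell-P,\qquad \Delta=g(g-1)+t^2.$$
The equations
$$(g-1)p-tq=C,\qquad tp+gq=1 \tag{3}$$
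have the solution $p=(gC+t)/\Delta$, $q=(g-1-tC)/\Delta$. Write $(p_\pm,q_\pm)$ for the solution in $T^\pm$. Then $p_\pm=\Theta(1/\log N)$ and $q_\pm=\Theta(1/N)$. Moreover $(p_+-p_-)/2=|t|/\Delta\ge2^{-3N}$. We can therefore fix a multiple $\theta$ of $k^{-k}$ with
$$p_-\le2\theta<p_+. \tag{4}$$

**The outside cards.** There are four groups.

1. **Anchors.** There are $2\ell$ anchors, all high.

2. **Dials.** The dials $z,x$ have type $+$, and $z',x'$ have type $-$. There is also one *digit* dial for each variable of Lemma 5.1. Of these, $k$ pairs have type $+$ and $k$ pairs have type $-$. Every dial beats exactly $\ell$ anchors. Let $G$ consist of $x,x'$ and the digits.

3. **Tests.** Take the $4k$ equations of Lemma 5.1, together with $\beta_x+\beta_{x'}=1$ and $\beta(\emptyset)=0$. Each has the form $\beta(Z)=\nu$ with $Z\subseteq G$ and receives two low tests. There are three further tests. Among dials and anchors, the tests beat exactly the cards in Table 2.

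4. **Ballast.** There are $2\ell-8k-6$ ballast cards. They are low and beat all anchors and tests.

Table 2: The tests. Which anchors a test beats is immaterial.

| test | type | dials beaten | anchors beaten |
|---|---|---|---|
| first for $\beta(Z)=\nu$ | low | $\{z\}\cup Z$ | $\ell-\nu$ |
| second for $\beta(Z)=\nu$ | low | $\{z'\}\cup(G\setminus Z)$ | $\ell-P+\nu$ |
| $e_+$ | $+$ | none | $k$ |
| $e_-$ | $-$ | none | $k+1$ |
| $f$ | low | the first digit | $\ell$ |

Orient the comparisons inside each group arbitrarily. Finally, orient those between dials and ballast so that $\sigma_d=0$ for every dial $d$. This is possible because the block and the anchors contribute zero to $\sigma_d$, the other dials and the tests number $12k+10$, and the number of ballast cards is even and larger than that.

The deck has $n=N+404k+5$ cards. There are $2\ell$ high cards, $2\ell-1$ low cards, and equally many of types $+$ and $-$. Hence $\sigma=0$ on strong cards and $\sigma=2$ on weak cards. For large $N$, we have $\sigma<0$ on anchors and $\sigma>0$ on low cards, through their comparisons with the block. Also $\sigma>0$ on $e_\pm$, which lose to all ballast and most anchors.

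## 6 CONCLUSION

In forced-check, raise-free one-card poker, the caller's exact bucket requirement can depend on information that is absent from all subtournament counts up to $n-4$ cards. Counts up to $n-O(n/\log n)$ cards can leave it undecided between one bucket and almost half the deck. Counts at size $n$ determine the relation, so on the decks of Theorem 4.3 only the sizes $n-3$, $n-2$ and $n-1$ remain unresolved. We also do not know whether an unbounded ratio of widths is possible under $(n-O(1))$-equivalence.

## A TECHNICAL PROOFS

**Proof of Lemma 4.1.** We construct a permutation $\pi$ of the proper subsets of $\mathcal A_h$, with isomorphisms $Z\to\pi Z$ that negate the last coordinate. For $h=0$ the only proper subset is empty.

For $h\ge1$, split $Z$ by its last coordinate as $(Z_+,Z_-)$, with $Z_\pm\subseteq\mathcal A_{h-1}$. Define
$$\pi Z=\begin{cases}(Z_-,\ \pi Z_+)&\text{if }Z_+\text{ is proper},\\ (\pi Z_-,\ Z_+)&\text{otherwise.}\end{cases}$$
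The first case maps bijectively onto the pairs whose second part is proper. The second maps bijectively onto the remaining proper subsets.

Comparisons within a half are preserved by induction. Across the halves, the map negates $c_h$ and exactly one of $c_{h-1},d_{h-1}$, so it preserves $c_hc_{h-1}d_{h-1}$. Extend it by the identity on outside cards. These see only the colour, so the extension is an isomorphism from one colouring to the other. □

**Proof of Lemma 4.2.** Negating $\chi$ negates $\psi$ and $\bar\psi$, so it suffices to treat $\chi(c)=c_h$. A subscript $j$ refers to $\mathcal A_j$, with $\chi_j(c)=c_j$. Table 1 and the definition of the block give
$$M_2=\begin{pmatrix}1&1\\1&\frac12\end{pmatrix},\qquad M_{j+1}=\begin{pmatrix}M_j&-\chi_j\chi_j^\top\\ \chi_j\chi_j^\top&M_j\end{pmatrix}.$$

*Invertibility.* Let $\Pi$ be the permutation that negates the index $c_2$. Since $\Pi\chi_j=\pm\chi_j$, the off-diagonal blocks at every level cancel in the symmetric part of $\Pi M$. That part is therefore block diagonal, with blocks $\left(\begin{smallmatrix}1&3/4\\3/4&1\end{smallmatrix}\right)$. Its least eigenvalue is $1/4$, so $\|M^{-1}\|_2\le4$.

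*The base.* At level three,
$$M_3=\begin{pmatrix}1&1&-1&1\\1&\frac12&1&-1\\1&-1&1&1\\-1&1&1&\frac12\end{pmatrix},\qquad
\begin{aligned}25\phi_3&=(13,16,16,12),&25\psi_3&=(16,12,-13,-16),\\ 25\bar\phi_3&=(16,12,13,16),&25\bar\psi_3&=(13,16,-16,-12).\end{aligned}$$
So the identities in (a) hold with $g_3=57/25$ and $t_3=1/25$.

*The step.* Assume them at level $j$, drop that subscript, and put $\kappa=t/(1+g^2)$. For scalars $a_\pm$, the solution of $M_{j+1}v=(a_+\mathbf 1,a_-\mathbf 1)$ has halves $v_\pm=a_\pm\phi+\gamma_\pm\psi$, where $\gamma_+=\chi^\top v_-$ and $\gamma_-=-\chi^\top v_+$. Solving these two equations gives
$$\gamma_+=\kappa(a_--ga_+),\qquad \gamma_-=-\kappa(a_++ga_-). \tag{5}$$
For $M_{j+1}^\top$ the same calculation applies with $\bar\phi,\bar\psi$, and with $-g$ in place of $g$ in (5).

The entries of $v_\pm$ sum to $g(1+t\kappa)a_\pm\mp t\kappa a_\mp$. Taking $(a_+,a_-)=(1,1)$ and $(1,-1)$ proves the unbarred identities at level $j+1$, with
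$$g_{j+1}=2g_j\left(1+\frac{t_j^2}{1+g_j^2}\right),\qquad t_{j+1}=-\frac{2t_j^2}{1+g_j^2}. \tag{6}$$
The barred identities follow by transposition. This proves (a).

*Part (b).* By (6), $g_j\ge2.28$ and $|t_{j+1}|\le|t_j|/75$, so $\sum_{j\ge3}|t_j|<0.041$. For $a_\pm\in\{\pm1\}$, (5) gives $|\gamma_\pm|\le0.53|t_j|$. While (b) holds, each step therefore moves an entry by at most $0.35|t_j|$, apart from the sign absorbed by $\chi$. The entries start in $[0.48,0.64]$ and the total movement is below $0.015$. This proves (b) by induction.

*Part (c).* We have $g_4>4.56$ and $|t_4|=1/1937$, which give the first two bounds. By (b) and (6), $4^{-j}t_j^2\le|t_{j+1}|\le t_j^2$. Thus $\lambda_j=2^{-j}\log_2(1/|t_j|)$ satisfies $\lambda_j\le\lambda_{j+1}\le\lambda_j+j2^{-j}$. Since $\lambda_3=0.58\ldots$ and $\sum_{j\ge3}j2^{-j}=1$, all $\lambda_j$ lie in $[1/2,2]$.

*Part (d).* The transposed step gives
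$$\bar\phi_{j+1}=\bigl(\bar\phi+\kappa(g+1)\bar\psi,\ \ \bar\phi+\kappa(g-1)\bar\psi\bigr).$$
For $j=3$ the two coefficients are $82/3874$ and $32/3874$. To three decimals,
$$25\bar\phi_4=(16.275,\ 12.339,\ 12.661,\ 15.746,\ 16.107,\ 12.132,\ 12.868,\ 15.901).$$
The entries of $\bar\phi_4$ thus differ by more than $0.006>10|t_4|$.

Now assume (d) at level $j\ge4$. Two entries descending from different entries of $\bar\phi_j$ differ by at least $(10-0.7)|t_j|\ge10|t_{j+1}|$. Two descending from the same entry differ by at least $0.92|\kappa|$, while $|t_{j+1}|=2|t_j\kappa|\le0.08|\kappa|$. □

**Lemma A.1 (Strategies on the block).**

*(i) Let $p>0$ and $|q|\le p/2$. Let $\beta$ equal $p\phi+q\psi$ on strong cards and zero on weak cards. Then its strong entries lie in $[0.13p,0.99p]$. At every non-marginal block card, $R$ is at least $0.09p$ below its value at the twin.*

*(ii) If $\bar p>0$ and $|\bar q|\le|t|\bar p$, the $N/2$ entries of $\bar p\bar\phi+\bar q\bar\psi$ are distinct and lie in $[0.45\bar p,0.67\bar p]$.*

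*Proof.* The ranges follow from Lemma 4.2(b), and distinctness follows from (b) and (d). By Table 1, the two differences of $R$ in a cell are $\beta_{++}+4\beta_{+-}$ and $4\beta_{++}-\beta_{+-}$. The first is at least $0.65p$. The colour is constant on the cell. If $q\chi\ge0$ there, the second is at least $1.18p$. Otherwise it is at least
$$4(0.46p-0.66|q|)-(0.66p-0.46|q|)\ge0.09p.\qquad\square$$

**Proof of Theorem 4.3.** A set of at most $N+1=n-4$ cards containing the block has at most one outside card. Changing the colouring only exchanges the subtournaments obtained with $x$ and with $x'$. Together with Lemma 4.1, this proves $(n-4)$-equivalence.

We have $\sigma=0$ on strong cards, $\sigma=2$ on weak cards and on $x,x'$, $\sigma_{H_i}\le4-N$, and $\sigma_e\ge N-4$. We exhibit an equilibrium.

*Player 2.* Define $p,q$ by
$$gp-tq=2+\tfrac32p,\qquad \frac qp=\begin{cases}-\dfrac{9/4+2t}{2g+3/2}&\text{if }t>0,\\[2mm] 1/2&\text{if }t<0.\end{cases}$$
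Then $0<p<0.7$, and $|q|<p/4$ when $t>0$. Bet $p\phi+q\psi$ on strong cards, and set
$$\beta_{H_1}=\beta_{H_2}=1,\qquad \beta_x=p/4-q/2,\qquad \beta_{x'}=p/4+q/2.$$
Check all other cards. Then $B=2+3p/2$ and $b=tp+gq$. For marginal $c$,
$$R_c=2(p+q\chi(c))-B+2-p/2-2q\chi(c)=0.$$
For the outside cards,
$$\begin{aligned}
R_e&=B-2-3p/2=0,\\
R_x&=-B-2b+2-3\beta_{x'}=-(9/4+2t)p-(2g+3/2)q,\\
R_{x'}&=-B+2b-2+\beta_x\le-2+2.5|t|p+p/2<0,\\
R_{H_i}&\le-3B+2<0.
\end{aligned}$$
So $R_x=0$ if $t>0$, and $R_x<0$ if $t<0$. By Lemma A.1, $R<0$ on non-marginal block cards.

*Player 1.* Consider strategies supported on the marginal cards, $e$ and $x$. For strong $d$,
$$D_d=2(M^\top y)_d-Y+y_e-(1+2\chi(d))y_x.$$
These all vanish exactly when, for some $\bar p,\bar q$,
$$y_{\rm marginal}=\bar p\bar\phi+\bar q\bar\psi,\qquad y_x=\bar q,\qquad y_e=Y+\bar q-2\bar p.$$
In that case $Y=g\bar p+t\bar q$ and $\bar b=-t\bar p+g\bar q$. From $D_x=2-Y+2\bar b-3y_e$ and $D_{x'}=2-Y-2\bar b-3y_e-3y_x$ we get
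$$D_x-D_{x'}=(4g+3)\bar q-4t\bar p,\qquad D_{x'}=2-(4g-6-2t)\bar p-(2g+6+4t)\bar q. \tag{7}$$
Take $\bar q=4t\bar p/(4g+3)$ if $t>0$ and $\bar q=0$ if $t<0$. Determine $\bar p$ by $D_{x'}=0$. Then $D_x=0$ if $t>0$. If $t<0$, then $D_x>0$, which matches $\beta_x=0$.

Lemma 4.2(c) gives
$$0<\bar p<0.17,\qquad 0\le\bar q<10^{-3}\bar p,\qquad y_e=(g-2)\bar p+(1+t)\bar q\in[2.5\bar p,\ 0.51].$$
So $y$ is a strategy. Its coordinates sum to $2y_e+2\bar p<2$, whence $D_{H_i}<0<D_e$.

A weak card has a strong twin, at which $D=0$. Its own $\sigma$ is larger by two, and the only other difference comes from the two marginal cards in its cell. Each of these folds with probability below $0.12$, so the weak card has $D\ge2-2\cdot4\cdot0.12>0$. All of (2) now holds.

*Uniqueness and counting.* Every optimal $y$ satisfies (2) with this $\beta$. It is therefore supported on the marginal cards, $e$ and $x$, with $y_x=0$ if $t<0$. It also has $D=0$ wherever $0<\beta<1$: on strong cards, on $x'$, and on $x$ if $t>0$. By (7), these conditions force the strategy above.

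By Lemma A.1(ii), its coordinates take $N/2$ distinct values in $[0.45\bar p,0.67\bar p]$, the larger value $y_e$, and the value zero. When $t>0$ they also take the new value $\bar q\in(0,0.45\bar p)$. The widths are thus $N/2+2$ in $T^-$ and $N/2+3$ in $T^+$. □

**Proof of Lemma 5.1.** Let $W$ be a $k\times k$ Hadamard matrix, so $W$ has entries $\pm1$ and $W^\top W=kI$. For $0\le i<k$, let $\xi_i$ be the fractional part of $k^i\theta$ and $\zeta_i$ the fractional part of $(W\xi)_i$. Let $L\xi=(\xi_1,\dots,\xi_{k-1},0)$.

Then $W\xi-\zeta$ is integral. So is $W^\top\zeta-L\xi$, because $W^\top\zeta\equiv k\xi\equiv L\xi\pmod1$. Impose these $2k$ integer values as equations in the variables $\xi,\zeta$. Give each variable a partner, require each pair to sum to one, and use the partners to remove negative coefficients. The resulting system has the stated form.

For an approximate solution, let $\xi',\zeta'$ be the errors in $\xi,\zeta$. In the maximum norm, $W\xi'-\zeta'$ and $W^\top\zeta'-L\xi'$ are $O(k\delta)$. Hence $k\xi'-L\xi'=O(k^2\delta)$. This gives $\xi'=O(k\delta)$ and then $\zeta'=O(k^2\delta)$. The pair equations bound the errors of the partners. □

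**Proof of Theorem 4.4.** Equivalence is Lemma 4.1. To compare the widths, define
$$\Gamma(\beta)=\max_yU(y,\beta)-\min_{\beta'}U(0,\beta')=\sum_{\sigma_d>0}\sigma_d\beta_d+\sum_{\sigma_d<0}|\sigma_d|(1-\beta_d)+\sum_c\max\{R_c,0\}.$$
Player 2's optimal strategies are the minimizers of $\Gamma$. The minimum is $n(n-1)$ times player 1's loss from always calling.

*Step 1: a reference strategy.* In $T^\pm$, with $(p,q)=(p_\pm,q_\pm)$, define $\beta^\pm$ as follows. Anchors always bet, strong cards bet $p\phi+q\psi$, and digits bet the solution of Lemma 5.1. Set
$$\beta_z=\beta_{z'}=p/2,\qquad \beta_x=(1-q)/2,\qquad \beta_{x'}=(1+q)/2.$$
All other cards check. For large $N$ this is a strategy and Lemma A.1(i) applies. By (3), $B=C+p$ and $b=1$, so $\mu=\ell+p/2$.

The dials have total betting mass $p+P$. Their mass of type $+$ minus their mass of type $-$ is $-q$. Thus for marginal $c$,
$$R_c=2(M\beta)_c-B+2\ell-(p+P)-2q\chi(c)=2\bigl[(M\beta)_c-p-q\chi(c)\bigr]=0. \tag{8}$$
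Non-marginal block cards have $R\le-0.09p$. Every anchor, dial and ballast card beats betting mass greater than $\mu+1$, so it has $R<-4$ by (1). By Table 2, every test other than $f$ beats mass exactly $\mu$ and has $R=0$. Finally, $R_f=2p-4\theta$.

By (4), $\Gamma(\beta^-)=0$. So always calling is optimal in $T^-$, and $\mathrm w(T^-)=1$. In $T^+$,
$$\Gamma(\beta^+)=2p_+-4\theta\le4|t|/\Delta\le2^{-N/2}.$$

*Step 2: the tests determine player 2's strategy.* Work in $T^+$. Let $\beta$ be optimal, and put $\delta=\Gamma(\beta)\le2^{-N/2}$. We write $\approx$ and $\lesssim$ for equality and inequality up to an error $N^{O(1)}\delta$, with an absolute exponent.

The formula for $\Gamma$ shows that $\beta\approx1$ on anchors, that $\beta\approx0$ on weak cards, tests and ballast, and that every $R_c\le\delta$.

Fix an equation $\beta(Z)=\nu$, and consider its two tests together with $e_+$ and $e_-$. Between them, these four cards beat each block card once and each dial once. The numbers of anchors they beat sum to $2\ell$. By (1), their four values of $R$ sum to $\approx0$. Each is at most $\delta$, so each is $\approx0$. Each of the four therefore beats mass $\approx\mu$.

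Now define $p=2(\mu-\ell)$ and $q=\beta_{x'}-\beta_x$. We read off the following.

- The tests $e_\pm$ give $B\approx C+p$ and $b\approx1$.
- The first test for $\beta(\emptyset)=0$ gives $\beta_z\approx p/2$.
- The other first tests then give $\beta(Z)\approx\nu$ for every equation. In particular $\beta(G)\approx P$.
- Any second test then gives $\beta_{z'}\approx p/2$.

By Lemma 5.1, the digits are $\approx$ their reference values. The inequality $R_f\le\delta$ thus gives $p\lesssim2\theta$.

Put $r=p\mathbf 1+q\chi-M\beta_{\rm strong}$. The calculation in (8) gives $R_c\approx-2r_c$ on marginal cards, so $r\gtrsim0$. Since $\beta_{\rm strong}=p\phi+q\psi-M^{-1}r$, our formulas for $B$ and $b$ become
$$(g-1)p-tq\approx C+\bar\phi^\top r,\qquad tp+gq\approx1+\bar\psi^\top r. \tag{9}$$
Multiply the first by $g$ and the second by $t$, and add:
$$(g\bar\phi+t\bar\psi)^\top r\ \approx\ \Delta(p-p_+)\ \lesssim\ \Delta(2\theta-p_+)\ <\ 0. \tag{10}$$
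All entries of $g\bar\phi+t\bar\psi$ lie in $[1,N]$. If $\delta=0$, then $r\ge0$ and (10) is a contradiction. Hence $\delta>0$, and always calling is not optimal in $T^+$.

Moreover, (10) and $r\gtrsim0$ force $r\approx0$. Then (9) gives $p\approx p_+$ and $q\approx q_+$. With $\|M^{-1}\|_2\le4$, we conclude that $\beta\approx\beta^+$ in every coordinate.

*Step 3: every optimal $y$ is wide.* The error $N^{O(1)}\delta$ is exponentially small, while the margins in Step 1 are $\Omega(1/\log N)$. So for large $N$, the optimal $\beta$ has $0<\beta<1$ on strong cards and on $x,x'$. It also has $R<0$ on every card that is neither marginal nor a test.

Let $y$ be any optimal strategy. By (2), it is supported on marginal cards and tests, and $D=0$ on strong cards and on $x,x'$. The tests' contribution to $D_d$ at a strong card depends only on $\chi(d)$. Therefore $M^\top y_{\rm marginal}$ lies in the span of $\mathbf 1$ and $\chi$, so
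$$y_{\rm marginal}=\bar p\bar\phi+\bar q\bar\psi$$
for some $\bar p,\bar q$. Each test beats both of $x,x'$ or neither, and $\sigma_x=\sigma_{x'}$. It follows that
$$0=D_x-D_{x'}=4\bar b=4(g\bar q-t\bar p).$$
Thus $\bar q=t\bar p/g$, and $y\ge0$ implies $\bar p\ge0$.

Suppose $\bar p=0$, so that $y$ vanishes on the block. For such a strategy, $D_d$ at a block card depends only on its strength and colour. At an outside card, $D_d$ does not depend on the colouring. The guarantee $\sum_d\min\{0,D_d\}$ is therefore the same in $T^+$ and $T^-$, and the same is true for always calling. In $T^-$ nothing does better than always calling. So $y$ does no better than always calling in $T^+$, contradicting Step 2.

Hence $\bar p>0$. By Lemma A.1(ii), $y$ takes $N/2$ distinct positive values on the marginal cards. It is zero on the anchors, so $\mathrm w(T^+)\ge N/2+1$. □
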